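# A PROJECTION-FREE PROOF OF THE INCOHERENCE BOUND FOR A SAMPLE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cruz Cortés and Scott bounded the error of a sparse approximation to a sample mean by the incoherence of the selected vectors. Their proof, and the shorter arguments available since, analyze the orthogonal projection of each sample point. We give a proof that consists of expanding one square and applying the triangle inequality. Each unselected vector is replaced by a selected one times a fixed scalar, the same for the whole sample. For radial kernels, this also gives closed-form weights that satisfy the bound. The original statement omits a sign condition that its proof uses, and we determine exactly when that condition is needed.

***Index Terms*—** sparse approximation, incoherence, kernel means, k-center problem

## 1. INTRODUCTION

We study how closely the mean of n vectors can be approximated using only a few of them. Let $z_1,\dots,z_n$ belong to a real inner product space $V$ of any dimension, and write $[n]:=\{1,\dots,n\}$ and $\bar z:=\frac1n\sum_{i\in[n]}z_i$. For $\mathcal I\subseteq[n]$, let $z_{\mathcal I}$ be the best approximation to $\bar z$ from $S_{\mathcal I}:=\operatorname{span}\{z_i\mid i\in\mathcal I\}$. By definition,

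$$\|\bar z-z_{\mathcal I}\|\le\|\bar z-w\|\qquad\text{for all } w\in S_{\mathcal I}. \tag{1}$$

The main theorem of Cruz Cortés and Scott [1] bounds the left side. We prove it by writing down a suitable $w$.

### 1.1. Motivation: Sparse Kernel Means

If $z_i=k_\sigma(\cdot,x_i)$ for a kernel $k_\sigma$ and data $x_i\in\mathbb R^d$, then $\bar z$ is a kernel density estimate or a kernel mean embedding. Evaluating it requires n kernel values, while an element of $S_{\mathcal I}$ requires only $|\mathcal I|$. The bound of [1] justifies choosing $\mathcal I$ by k-center clustering. A constructive proof of the bound supplies the coefficients as well.

### 1.2. Related Work

The proof in [1] builds on Noumir et al. [3] and reappears in [2], where its auxiliary lemma on projections is proved. Honeine [4] gives related bounds for the empirical mean. In the proof of his Theorem 1, he bounds the distance from a point to the span by its distance to the best multiple of a single atom. Kohout [5, Theorem 2.6 and Remark 2.20] uses the same comparison for kernel mean embeddings. He also considers projecting each observation onto its nearest landmark, which gives a kernel-weighted histogram [5, Chapter 5]. These are the arguments closest to ours.

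Moving each point to a nearby representative and counting multiplicities is a standard coreset construction; see Phillips and Tai [6, Section 1.1]. We borrow that idea. Our addition is that one common shrinkage factor makes it yield the exact constant of [1].

## 2. THE INCOHERENCE BOUND

Assume that $\mathcal I$ is nonempty and proper, so that the incoherence

$$\nu_{\mathcal I}:=\min_{j\notin\mathcal I}\,\max_{i\in\mathcal I}\,\langle z_i,z_j\rangle$$

is defined. (For $\mathcal I=[n]$ the error is zero.)

**Theorem 1** (Cruz Cortés and Scott). *Let $\langle z_i,z_i\rangle=C>0$ for all $i\in[n]$, and let $\nu_{\mathcal I}\ge0$. Then*

$$\|\bar z-z_{\mathcal I}\|\le\left(1-\frac{|\mathcal I|}{n}\right)\sqrt{\frac1C\left(C^2-\nu_{\mathcal I}^2\right)}. \tag{2}$$

Section 6 contains the proof.

The condition $\nu_{\mathcal I}\ge0$ is not printed in [1] or [2], but both proofs use it when they square a lower bound involving $\nu_{\mathcal I}$. Without it the statement is false. For $z_1=(1,0)$, $z_2=(-1,0)$, $z_3=(0,1)$ and $\mathcal I=\{1\}$, we have $\nu_{\mathcal I}=-1$, and (2) would read $1/3\le0$. The condition holds automatically for radial kernels (Section 3), and Section 4 gives the sharp bound when it fails.

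To compare proofs, take $C=1$ and let $P$ be the orthogonal projection onto $S_{\mathcal I}$. The argument of [1, 2] estimates each $\|z_j-Pz_j\|$ through Pythagoras' theorem and a variational formula for $\|Pz_j\|$. The shortest earlier route we know replaces these two tools by the single-atom comparison of [4, 5]. It has five steps:

1. Identify $z_{\mathcal I}$ with $P\bar z$, and split the error using the linearity of $P$.
2. Apply the triangle inequality.
3. Compare each $Pz_j$ with the multiples $cz_i$ of a selected vector.
4. Expand $\|z_j-cz_i\|^2$ and minimize over $c$, separately for each $j$.
5. Bound the minimum $1-\langle z_i,z_j\rangle^2$ by $1-\nu_{\mathcal I}^2$.

Using the histogram of [5] as $w$ in (1) would avoid steps 1 and 3, but it still projects each point onto a line and then needs step 5. Our proof uses only (1), the triangle inequality and the expansion of the square. The bound depends only on the worst point, and the coefficient suited to that point is good enough for all the others, so nothing has to be projected or minimized. The earlier proofs are already short, and the saving is accordingly a few steps. It does, however, carry over to the algorithm.

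## 3. WEIGHTS FOR THE K-CENTER PROBLEM

Let the kernel be radial in the sense of [2]. That is, $\langle k_\sigma(\cdot,x),k_\sigma(\cdot,x')\rangle=g_\sigma(\|x-x'\|)$ for all $x,x'\in\mathbb R^d$, with $g_\sigma$ strictly decreasing.

Such a $g_\sigma$ is nonnegative. To see this, take N points at mutual distances at least $r$. The squared norm of the sum of their kernel functions is at most $Ng_\sigma(0)+N(N-1)g_\sigma(r)$, and letting $N\to\infty$ forces $g_\sigma(r)\ge0$. Hence $\nu_{\mathcal I}\ge0$ always holds.

Assign each $x_j$, $j\notin\mathcal I$, to a nearest center $x_i$, $i\in\mathcal I$. Let $n_i$ be the number of points assigned to $x_i$, and let $W$ be the largest distance from a point to its center. Then $C=g_\sigma(0)$ and $\nu_{\mathcal I}=g_\sigma(W)$, and the vector built in Section 6 is

$$w=\sum_{i\in\mathcal I}\frac1n\left(1+\frac{g_\sigma(W)}{g_\sigma(0)}\,n_i\right)k_\sigma(\cdot,x_i). \tag{3}$$

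Thus (2) also holds with $w$ in place of $z_{\mathcal I}$.

The farthest-point algorithm [7] used in [1] selects k centers in $O(nkd)$ time, and the distances it computes also give $W$ and the $n_i$. The guarantee (2) is therefore available in $O(nkd)$ time, compared with $O(nkd+k^3)$ in [1], using two values of $g_\sigma$ and no Gram matrix. The least-squares weights may still have a smaller actual error.

## 4. EXTREMAL EXAMPLES

We now find the worst error for each value of the incoherence, of either sign.

### 4.1. Setup

Rescale so that $C=1$. Fix $1\le k<n$ and $\nu\in[-1,1]$, and put $m:=n-k$ and $s:=\sqrt{1-\nu^2}$. In $\mathbb R^2$, take $\mathcal I=[k]$ and

$$z_1=\dots=z_k=(1,0),\qquad z_{k+1}=(\nu,s).$$

Let the other $m-1$ vectors equal $(\nu,s)$ if $\nu\ge0$, and $(0,1)$ if $\nu<0$. In both cases $\nu_{\mathcal I}=\nu$, and the error is the second coordinate of $\bar z$.

### 4.2. Results

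For $\nu\ge0$ the error is $ms/n$, so (2) is sharp.

For $\nu<0$ the error is $(s+m-1)/n$, and no sample with the same parameters does worse. Indeed, any such sample has indices $i\in\mathcal I$ and $j\notin\mathcal I$ with $\langle z_i,z_j\rangle=\nu$, so that $\|z_j-\nu z_i\|=s$. Replace $z_j$ by $\nu z_i$, and replace the other $m-1$ unselected vectors by $0$. The new mean lies in $S_{\mathcal I}$ and is within $(s+m-1)/n$ of $\bar z$.

Since $s<1$ here, this value equals $ms/n$ when $m=1$ and exceeds it when $m\ge2$. Consequently, (2) holds for all samples with given $n$, $k$ and $\nu$ if and only if $\nu\ge0$ or $k=n-1$. Theorem 1 and the preceding paragraph prove it in all of these cases.

## 5. CONCLUSION

The incoherence bound follows from moving each unselected vector to a selected one and shrinking by $\nu_{\mathcal I}/C$. The argument gives the sharp constant without orthogonality, and it shows that rescaled cluster counts already achieve the guarantee proved in [1] for least-squares weights.

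## 6. PROOF OF THEOREM

*Proof of Theorem 1.* Write $\nu:=\nu_{\mathcal I}$ and $t:=\nu/C\ge0$. For each $j\notin\mathcal I$, the definition of $\nu$ provides $y_j\in\{z_i\mid i\in\mathcal I\}$ with $\langle y_j,z_j\rangle\ge\nu$. Hence

$$\|z_j-ty_j\|^2=C-2t\langle y_j,z_j\rangle+t^2C\le C-2t\nu+t^2C=C-\frac{\nu^2}{C}.$$

The vector $w:=\frac1n\big(\sum_{i\in\mathcal I}z_i+t\sum_{j\notin\mathcal I}y_j\big)$ lies in $S_{\mathcal I}$, so (1) and the triangle inequality give

$$\|\bar z-z_{\mathcal I}\|\le\|\bar z-w\|=\frac1n\Big\|\sum_{j\notin\mathcal I}(z_j-ty_j)\Big\|\le\frac{n-|\mathcal I|}{n}\sqrt{C-\frac{\nu^2}{C}}.\qquad\square$$
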